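# Simplex-Structured Matrix Factorization under Unknown Illumination: Sharp Purity Thresholds and Exact Recovery via Facet Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum volume enclosing simplex and the maximum volume inscribed ellipsoid both recover a simplex-structured matrix factorization of order $N$ once the uniform pixel purity level $\gamma$ exceeds $1/\sqrt{N-1}$. These guarantees require mixing coefficients that sum to one. Unknown illumination destroys this property, and the usual remedy is to normalize the data. We show that neither normalization nor any other method can restore the guarantee, and we find the threshold that replaces it. Non-negative endmembers are identifiable under unknown illumination if and only if $\gamma\ge 1/\sqrt{\lfloor N/2\rfloor}$. If their brightnesses differ by a factor of at most $\kappa$, the threshold satisfies $N\gamma^2\to 1+\mu^2$, where $\mu=(\kappa-1)/(\kappa+1)$. The two volume-based frameworks have the higher threshold $N\gamma^2\to1/(1-\mu^2)$. Above the identifiability threshold, the endmembers are stable under noise. We also give an exact recovery algorithm for $\gamma\ge 1/\sqrt{\lfloor N/2\rfloor}$, which combines facet enumeration with pure-pixel search. A variant runs in polynomial time for every fixed $\gamma$ in that range.

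**Index Terms:** simplex-structured matrix factorization, non-negative matrix factorization, identifiability, illumination, pixel purity, facet enumeration

## 1 Introduction

We study the following inverse problem. A matrix $X=AS\,\mathrm{Diag}(\psi)$ is observed. Here $A$ is non-negative and has $N$ linearly independent columns, the columns of $S$ lie in the unit simplex, and $\psi$ is an unknown positive vector. The task is to find the columns of $A$ up to order and scale.

In hyperspectral unmixing, $A$ holds the endmember spectra, $S$ the abundances, and $\psi$ the illumination of the pixels [1, 2]. The case $\psi=\mathbf 1$ is simplex-structured matrix factorization (SSMF). With $\psi$ free, the model covers every non-negative matrix factorization (NMF) with a full-rank left factor and no zero data point.

The theory for $\psi=\mathbf 1$ is governed by the uniform pixel purity level $\gamma$, which measures how widely the abundances are spread. If $\gamma>1/\sqrt{N-1}$, the minimum volume enclosing simplex (MVES) recovers $A$ [3, 4]. Lin, Wu, Ma, Chi and Wang [5] proved that the maximum volume inscribed ellipsoid (MVIE) does so under the same condition, using facet enumeration and convex optimization.

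For general $\psi$, one divides each pixel by the sum of its entries. This restores the simplex structure, but it reweights the abundances by the brightnesses of the endmembers, and so it changes $\gamma$. It has nevertheless been stated that the same condition on the original abundances gives identifiability without any sum-to-one constraint [6, 7].

We show that it does not, and we determine how much purity is needed. Let $\kappa$ bound the ratio between the brightest and the darkest endmember, and put $\mu=(\kappa-1)/(\kappa+1)$. The thresholds on $\gamma^2$ are as follows.

| Contrast | Identifiability | MVES or MVIE after normalization |
|---|---|---|
| $\kappa=1$, where [3, 5] apply | $1/(N-1)$ | $1/(N-1)$ |
| $\kappa$ fixed, $N\to\infty$ | $(1+\mu^2+o(1))/N$ | $\big((1-\mu^2)^{-1}+o(1)\big)/N$ |
| unrestricted, every $N\ge3$ | $1/\lfloor N/2\rfloor$ | $1$ |

The last row is the central result. When nothing is known about brightness, the volume-based frameworks need pure pixels. Identifiability, however, costs only a factor of about $\sqrt2$ in purity. The reason is a uniqueness theorem that involves only supports and ranks, and which also leads to an algorithm.

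Section 2 sets up the model and reviews earlier results. Section 3 states the thresholds, and Section 4 proves the main theorem. Section 5 gives the algorithm, Section 6 discusses the bounds, and Section 7 lists open questions. Two supporting proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $v^-=\max\{-v,0\}$ for the entrywise negative part. The unit simplex in $\mathbb R^N$ is $\Delta$, and $\Delta_\gamma=\{s\in\Delta:\|s\|\le\gamma\}$. The space of vectors supported in an index set $I$ is $\mathbb R^I$. Throughout, $N\ge3$ and $m=\lfloor N/2\rfloor$.

## 2 Data Model and Related Work

### 2.1 Model

The pixels are
$$x_\ell=\psi_\ell As_\ell,\qquad \ell=1,\dots,L. \tag{1}$$
The *brightness* of the column $a_i$ is $b_i=\mathbf 1^Ta_i$. For $\kappa\in[1,\infty]$ and $\gamma\in(1/\sqrt N,1]$, let $\mathcal M(N,\kappa,\gamma)$ be the class of models (1), with arbitrary $M$ and $L$, such that:

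- (A1) $s_\ell\in\Delta$ and $\psi_\ell>0$ for all $\ell$;
- (A2) $A\in\mathbb R^{M\times N}$ is non-negative, has full column rank, and satisfies $\max_i b_i\le\kappa\min_i b_i$;
- (A3) $\Delta_\gamma\subseteq\mathrm{conv}\{s_1,\dots,s_L\}$.

Assumption (A3) says that the uniform pixel purity level of [3] is at least $\gamma$. It implies that $S$ has full row rank.

Put $\bar x_\ell=x_\ell/\mathbf 1^Tx_\ell$ and $\bar a_i=a_i/b_i$. Then
$$\bar x_\ell=\bar Az_\ell,\qquad z_\ell=\frac{b\circ s_\ell}{b^Ts_\ell}\in\Delta. \tag{2}$$

A class is *identifiable* if any two of its members with the same $X$ have the same $\bar A$, up to a column permutation. In that case the $z_\ell$ are determined as well. One cannot ask for the scales $b_i$, since a change in them can be absorbed into $S$ and $\psi$.

### 2.2 Volume-Based Frameworks

MVES returns the vertices of a smallest simplex containing the data. MVIE finds the points $q_1,\dots,q_N$ at which the largest ellipsoid inside the data hull touches its relative boundary. It then returns the points $\sum_jq_j-(N-1)q_i$.

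**Theorem 1** ([3, 5]). *Suppose that $\Delta_r\subseteq\mathrm{conv}\{z_1,\dots,z_L\}$ for some $r>1/\sqrt{N-1}$. Then MVES and MVIE, applied to $\bar x_1,\dots,\bar x_L$, both return the columns of $\bar A$.*

The hypothesis is equivalent to the *sufficiently scattered condition* of the NMF literature; see [8], which also proves that MVES is robust to noise. Note that it concerns the $z_\ell$, while (A3) concerns the $s_\ell$. The use of normalization under varying illumination is discussed in [2].

### 2.3 Frameworks without the Sum-to-One Constraint

Pure-pixel search, or separable NMF [1, 9], is unaffected by scaling but needs $\gamma=1$. Subset-separable NMF [10], facet-based SSMF [11] and sparse dictionary learning [12] exploit zeros in $S$. They also impose general-position, facet-count or sparsity conditions, which additional pixels can destroy. Assumption (A3) survives the addition of arbitrary pixels.

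The closest work is that of Fu, Huang and Sidiropoulos [6], who minimize a determinant while fixing the row sums of the right factor. Their result is stated as follows [6, 7]: a factorization $X=AH$ is identifiable whenever $A$ has full column rank and $H\ge0$ is sufficiently scattered.

The determinant argument is valid if $H$ is sufficiently scattered *after its rows have been scaled to have equal sums*. The following example shows that this proviso cannot simply be dropped, whatever criterion is used.

**Example 1.** We have
$$\begin{bmatrix}1&0&1\\0&\frac13&0\\0&0&1\end{bmatrix}\begin{bmatrix}1&0&1&0\\0&0&3&3\\0&1&0&1\end{bmatrix}=\begin{bmatrix}1&1&0\\0&1&0\\0&0&\frac13\end{bmatrix}\begin{bmatrix}1&1&0&0\\0&0&1&1\\0&3&0&3\end{bmatrix}.$$
The normalized columns of the two right factors have convex hulls $\{s\in\Delta:s_2\le3/4\}$ and $\{s\in\Delta:s_3\le3/4\}$. Both have purity $\sqrt{19/32}>1/\sqrt2$, so both right factors are sufficiently scattered. The left factors are non-negative and invertible, and they do not agree up to order and scale.

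## 3 Purity Thresholds under Unknown Illumination

Let $\gamma^\star(N,\kappa)$ be the infimum of those $\gamma$ for which $\mathcal M(N,\kappa,\gamma)$ is identifiable. Recall that $\mu=(\kappa-1)/(\kappa+1)$, and set $\mu=1$ when $\kappa=\infty$. Our main result is the following.

**Theorem 2.**

*(a) The class $\mathcal M(N,\infty,\gamma)$ is identifiable if and only if*
$$\gamma\ge\frac1{\sqrt{\lfloor N/2\rfloor}}.$$

*(b) For all $N$ and $\kappa$,*
$$\max\Big\{\frac1{N-1},\ \frac{1+\mu^2}{2m}\Big\}\le\gamma^\star(N,\kappa)^2\le\frac1m.$$

*(c) Uniformly in $\kappa\in[1,\infty]$,*
$$\lim_{N\to\infty}N\,\gamma^\star(N,\kappa)^2=1+\mu^2.$$

The positive half of (a) holds under a much weaker hypothesis than (A3).

Call a non-negative $N\times L$ matrix *$k$-spanning* if, for every set $I$ of $k$ row indices, its columns supported in $I$ span $\mathbb R^I$. This property is unchanged by positive row and column scalings, and it is preserved when columns are added. A $k$-spanning matrix is $k'$-spanning for $k\le k'\le N$. The case $k=1$ is separability.

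**Theorem 3.** *Let $AH=A'H'$, where $A$ and $A'$ each have $N$ linearly independent columns with positive sums. If $H$ and $H'$ are $\lfloor N/2\rfloor$-spanning, then $A$ and $A'$ agree up to order and positive scaling of the columns. For every $N\ge3$, this fails with $\lfloor N/2\rfloor+1$ in place of $\lfloor N/2\rfloor$.*

Thus separability is the first level of a hierarchy of scale-free conditions, and identifiability ends exactly at level $\lfloor N/2\rfloor$.

Next we compare with the volume-based frameworks. For either MVES or MVIE, let $\gamma_{\rm vol}(N,\kappa)$ be the infimum of those $\gamma$ for which the method, applied to the normalized pixels, returns $\bar A$ on all of $\mathcal M(N,\kappa,\gamma)$.

**Proposition 1.** *For both methods, $\gamma_{\rm vol}(N,\infty)=1$. For fixed $\kappa<\infty$,*
$$\lim_{N\to\infty}N\,\gamma_{\rm vol}(N,\kappa)^2=\frac1{1-\mu^2}.$$

Finally, identifiability does not depend on the zeros of $S$ being observed exactly. We write $\mathrm{cond}$ for the ratio of the largest to the smallest singular value.

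**Proposition 2.** *Fix $N$, $\kappa<\infty$ and $\gamma>\gamma^\star(N,\kappa)$. There is a constant $C=C(N,\kappa,\gamma)$ with the following property. If two members of $\mathcal M(N,\kappa,\gamma)$ satisfy $\|\bar x_\ell-\bar x'_\ell\|\le\delta$ for all $\ell$, then for some permutation matrix $\Pi$,*
$$\|\bar A-\bar A'\Pi\|\le C\,\mathrm{cond}(\bar A')\,\delta.$$

Hence any member of the class that fits noisy normalized data to within the noise level has an error linear in that level. The two propositions are proved in Appendices A and B.

## 4 Proof of Theorem 2

We first express identifiability in terms of the change of basis between two factorizations. The lower bounds then follow by tilting one facet of the simplex.

For the upper bounds, Proposition 1 shows that the true simplex need not have minimum volume, so other arguments are needed. For unrestricted contrast we use a dimension count. For finite contrast we show that the change of basis is nearly diagonal on most indices, and we finish with a weighted trace inequality.

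### 4.1 Reduction to a Change of Basis

Let $\mathcal C=\{s\ge0:\|s\|\le\gamma\mathbf 1^Ts\}$ be the cone over $\Delta_\gamma$. Call $(Q,b,b')$ *admissible* if $Q\in\mathbb R^{N\times N}$ is invertible, $Q\mathbf 1=\mathbf 1$, the entries of $b,b'\in\mathbb R^N$ lie between $1$ and $\kappa$, and
$$Q^T(b\circ s)\ge0,\qquad Q^{-T}(b'\circ s)\ge0\qquad\text{for all }s\in\mathcal C. \tag{3}$$

**Proposition 3.** *The class $\mathcal M(N,\kappa,\gamma)$ is identifiable if and only if $Q$ is a permutation matrix in every admissible triple.*

*Proof.* Two members with the same data have the same column space, so $\bar A=\bar A'Q^T$ for an invertible $Q$. Taking column sums gives $Q\mathbf 1=\mathbf 1$, and (2) gives $z'_\ell=Q^Tz_\ell$.

By (A3), each $b\circ s$ with $s\in\mathcal C$ is a non-negative combination of the $z_\ell$. This gives the first half of (3), and the second half is symmetric. Dividing $b$ and $b'$ by their smallest entries yields an admissible triple.

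Conversely, let $(Q,b,b')$ be admissible, and let the $z_\ell$ be the vertices of $\{z\in\Delta:Q^Tz\ge0\}$. Then the $z'_\ell=Q^Tz_\ell$ are the vertices of $\{z'\in\Delta:Q^{-T}z'\ge0\}$. Define $s_\ell$ and $s'_\ell$ through (2). Both families satisfy (A3), by (3).

For small $\eta>0$, the matrices
$$\bar A'=\tfrac{1-\eta}N\mathbf 1\mathbf 1^T+\eta I,\qquad \bar A=\bar A'Q^T=\tfrac{1-\eta}N\mathbf 1\mathbf 1^T+\eta Q^T$$
are positive and invertible, with unit column sums. Take $A=\bar A\,\mathrm{Diag}(b)$ and $A'=\bar A'\mathrm{Diag}(b')$, and choose the illuminations so that both models produce the pixels $\bar Az_\ell$. The matrices $\bar A$ and $\bar A'$ agree up to column order only if $Q$ is a permutation. ∎

### 4.2 Non-Identifiability below the Threshold

**Lemma 1.** *Let $b,b'$ have entries between $1$ and $\kappa$, and let $w\ne0$ satisfy $w_N=0$. Suppose that*
$$(b\circ w)^Ts>0>(b'\circ w)^Ts\qquad\text{for all }s\in\Delta_\gamma\text{ with }s_N=0. \tag{4}$$
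*Then $\mathcal M(N,\kappa,\gamma)$ is not identifiable.*

*Proof.* Let $e_N$ be the last unit vector, and put $Q=I-\varepsilon\,\mathrm{Diag}(w)+\varepsilon we_N^T$. For small $\varepsilon>0$ this matrix is invertible, is not a permutation, and satisfies $Q\mathbf 1=\mathbf 1$.

The first $N-1$ coordinates of both vectors in (3) are clearly non-negative. The last coordinates are
$$b_Ns_N+\varepsilon\sum_{i<N}w_ib_is_i\qquad\text{and}\qquad b'_Ns_N-\varepsilon\sum_{i<N}\frac{w_ib'_is_i}{1-\varepsilon w_i}.$$

By compactness, there is $\delta>0$ such that both inequalities in (4) hold with margin $\delta$ on $\{s\in\Delta_\gamma:s_N\le\delta\}$. On that set both expressions are positive for small $\varepsilon$. On the rest of $\Delta_\gamma$, their first terms dominate for small $\varepsilon$. So $(Q,b,b')$ is admissible, and Proposition 3 applies. ∎

If $\gamma^2<1/(N-1)$, no point of $\Delta_\gamma$ has $s_N=0$, so (4) holds vacuously.

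Now let $\kappa<\infty$ and $\gamma^2<(1+\mu^2)/(2m)$. Split $\{1,\dots,N-1\}$ into sets $G$ and $G'$, each of size at most $m$. Put $w=1$ on $G$ and $w=-1$ on $G'$. Put $b=\kappa$ on $G$ and $b'=\kappa$ on $G'$, and let all other entries of $b$ and $b'$ equal $1$.

Take $s\in\Delta_\gamma$ with $s_N=0$. Write its masses on $G$ and $G'$ as $(1+\theta)/2$ and $(1-\theta)/2$. By the Cauchy–Schwarz inequality, $\|s\|^2\ge(1+\theta^2)/(2m)$, so $|\theta|<\mu$. Hence
$$(b\circ w)^Ts=\tfrac{\kappa+1}2(\theta+\mu)>0,\qquad(b'\circ w)^Ts=\tfrac{\kappa+1}2(\theta-\mu)<0.$$

This proves the lower bound in (b). Every $\gamma<1/\sqrt m$ is covered by some finite $\kappa$, which proves the "only if" part of (a).

### 4.3 Identifiability for Unrestricted Contrast

**Lemma 2.** *If $k<N$ and (A3) holds with $\gamma\ge1/\sqrt k$, then $S$ is $k$-spanning.*

*Proof.* Let $|I|=k$, and let $c$ be the centroid of the face $\Delta\cap\mathbb R^I$. Then $c\in\Delta_\gamma$.

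If $\mathbf 1^Td=0$ and $d_i>0$ for all $i\notin I$, then $c^Td<0$. Thus $c+td\in\Delta_\gamma$ for small $t>0$.

The cone of feasible directions of the polytope $\mathrm{conv}\{s_\ell\}$ at $c$ is closed. It therefore contains every $d\in\mathbb R^I$ with $\mathbf 1^Td=0$. So the points of this polytope in $\mathbb R^I$ span $\mathbb R^I$. By non-negativity, they are convex combinations of columns supported in $I$. ∎

We now prove Theorem 3. The rows $h_i$ of $H$ and the rows $h'_j$ of $H'$ are two bases of the row space $V$ of $X=AH$. Let $\mathcal K$ and $\mathcal K'$ be the cones that they generate.

*Step 1:* The vector
$$\mathbf 1^TX=\sum_i(\mathbf 1^Ta_i)h_i=\sum_j(\mathbf 1^Ta'_j)h'_j$$
is interior to both cones, relative to $V$. Hence $\mathcal K\cap\mathcal K'$ is a pointed polyhedral cone of dimension $N$. It has at least $N$ extreme rays.

*Step 2:* Let $y$ generate one of these rays, and write
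$$y=\sum_{i\in I}\alpha_ih_i=\sum_{j\in J}\beta_jh'_j$$
with positive coefficients. Put $V_I=\mathrm{span}\{h_i:i\in I\}$ and $V'_J=\mathrm{span}\{h'_j:j\in J\}$.

If $v\in V_I\cap V'_J$, then $y\pm tv\in\mathcal K\cap\mathcal K'$ for small $t$. Extremality gives $V_I\cap V'_J=\mathbb Ry$, and so $|I|+|J|\le N+1$. By symmetry we may assume
$$|I|\le\lfloor(N+1)/2\rfloor=N-m.$$

*Step 3:* Consider the pixels at which every $h_i$ with $i\in I$ vanishes. Since $|I^c|\ge m$, the corresponding columns of $H$ span $\mathbb R^{I^c}$.

The vector $y$ vanishes at these pixels. By non-negativity, so does each $h'_j$ with $j\in J$. Writing $h'_j=c^TH$, we see that $c$ is orthogonal to $\mathbb R^{I^c}$. Thus $h'_j\in V_I$ for all $j\in J$, and Step 2 forces $|J|=1$.

The same argument with the two factorizations exchanged now gives $|I|=1$.

*Step 4:* Every extreme ray of $\mathcal K\cap\mathcal K'$ is therefore generated both by a row of $H$ and by a row of $H'$. By Step 1, all rows agree up to order and positive scale. The same then holds for the columns of $A$ and $A'$.

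This proves the uniqueness in Theorem 3. Applied to $H=S\,\mathrm{Diag}(\psi)$ and combined with Lemma 2, it completes parts (a) and (b) of Theorem 2. For the last sentence of Theorem 3, apply Section 4.2 and Lemma 2 with $\gamma=1/\sqrt{m+1}$. ∎

### 4.4 Identifiability for Finite Contrast

The constant $1+\mu^2$ enters through the following lemma. Its angle estimate is the one behind Wielandt's inequality [13].

**Lemma 3.** *Let $\kappa<\infty$ and $\rho\in[1/\kappa,\kappa]^n$. Put*
$$g(v)=\mathbf 1^Tv-\sqrt{\frac{n}{1+\mu^2}}\,\|v\|.$$
*There is $v\in[1,\kappa^2]^n$ with $g(v)\ge0$ and $g(\rho\circ v)\ge0$.*

*Proof.* For $\kappa=1$ take $v=\mathbf 1$. Otherwise let $\phi=\arctan\mu$, so that $\cos\phi=(1+\mu^2)^{-1/2}$.

For $\sigma>0$, the angles $\theta_i=\arctan(\sigma\rho_i)$ lie in $[\arctan(\sigma/\kappa),\arctan(\sigma\kappa)]$. The length of this interval is
$$\arctan\frac{(\kappa-1/\kappa)\sigma}{1+\sigma^2}\le\arctan\frac{\kappa-1/\kappa}2=2\phi.$$
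Let $\omega$ be its midpoint, and put $v_i=\cos\theta_i$ and $v'_i=\sin\theta_i=\sigma\rho_iv_i$. Since $\|v\|^2+\|v'\|^2=n$, the Cauchy–Schwarz inequality gives
$$g(v)\cos\omega+g(v')\sin\omega\ge\sum_i\cos(\theta_i-\omega)-n\cos\phi\ge0.$$

Thus the relatively closed sets $\{\sigma:g(v)\ge0\}$ and $\{\sigma:g(v')\ge0\}$ cover $(0,\infty)$. Both are non-empty, because $g(\mathbf 1)>0$, while $v\to\mathbf 1$ as $\sigma\to0$ and $v'\to\mathbf 1$ as $\sigma\to\infty$. By connectedness they meet.

The entries $v_i=(1+\sigma^2\rho_i^2)^{-1/2}$ differ by a factor of at most $\kappa^2$. Since $g$ is positively homogeneous, rescaling $v$ finishes the proof. ∎

Fix $\kappa<\infty$ and $\lambda>1+\mu^2$, and let $\gamma^2=\lambda/N$. We show that $Q$ is a permutation in every admissible triple $(Q,b,b')$, provided that $N$ is large in terms of $\kappa$ and $\lambda$.

Put $R=Q^{-1}$, so that $R\mathbf 1=\mathbf 1$. In this subsection $q_j$ and $r_j$ are the columns of $Q$ and $R$. The letter $C$ denotes constants that depend only on $\kappa$ and $\lambda$.

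*Step 1: the negative entries are small on average.*

Suppose that $s\ge0$ and $\mathbf 1^Ts-\|s\|/\gamma\ge\eta N$ for some $\eta>0$. We claim that
$$(b\circ s)^Tq_j\ge\eta\sqrt N\,\|q_j^-\|,\qquad(b'\circ s)^Tr_j\ge\eta\sqrt N\,\|r_j^-\|. \tag{5}$$

The first inequality is trivial if $q_j^-=0$. Otherwise $s+\eta\sqrt N\,q_j^-/\|q_j^-\|$ lies in $\mathcal C$, because $1/\gamma\le\sqrt N$. Inserting this vector in (3) and using $b\ge\mathbf 1$ proves the first inequality. The second is symmetric.

Take $s=\mathbf 1$ and $\eta=1-\lambda^{-1/2}$, and sum over $j$. Since $b^TQ\mathbf 1\le\kappa N$, and likewise for $R$, we get
$$\sum_j\|q_j^-\|\le C\sqrt N,\qquad\sum_j\|r_j^-\|\le C\sqrt N. \tag{6}$$

Let $\alpha_i=\sum_j|Q_{ij}|$ and $\beta_j=\sum_i|R_{ji}|$. Then $\alpha=\mathbf 1+2\sum_jq_j^-$ and $\beta=\mathbf 1+2\sum_ir_i^-$. Hence
$$\alpha,\beta\ge\mathbf 1,\qquad\|\alpha\|,\|\beta\|\le C\sqrt N. \tag{7}$$

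*Step 2: there is little cancellation in $RQ=I$.*

Define
$$\tau_j=\|q_j^-\|+\sum_i\min\{1,\|r_i^-\|\}\,|Q_{ij}|.$$
By (6), (7) and the Cauchy–Schwarz inequality,
$$\sum_j\tau_j\le C\sqrt N+\Big(\sum_i\|r_i^-\|\Big)^{1/2}\|\alpha\|\le CN^{3/4}. \tag{8}$$

We have $Q_{ij}^-\le\|q_j^-\|$ and $R_{ki}^-\le\min\{\beta_k,\|r_i^-\|\}\le\beta_k\min\{1,\|r_i^-\|\}$. So for all $k$ and $j$,
$$\sum_i(R_{ki}Q_{ij})^-\le\sum_i\big(|R_{ki}|\,Q_{ij}^-+R_{ki}^-\,|Q_{ij}|\big)\le\beta_k\tau_j. \tag{9}$$

When $k\ne j$, the terms $R_{ki}Q_{ij}$ sum to zero over $i$. Therefore
$$|R_{ki}Q_{ij}|\le\beta_k\tau_j\qquad\text{for all }i\text{ and all }k\ne j. \tag{10}$$

*Step 3: most endmembers can be matched.*

Put $t=N^{1/32}$ and
$$J=\{j:\tau_j>t^{-4}\ \text{or}\ \beta_j>t^2\}.$$
By (7) and (8), $|J|\le CN/t^4$. The Cauchy–Schwarz inequality then gives $\sum_{j\in J}\beta_j\le CN/t^2$.

Let $G$ be the set of indices $i$ such that
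$$\alpha_i\le t/8,\qquad\sum_j|R_{ji}|\le t,\qquad\sum_{j\in J}|R_{ji}|\le1/t.$$
Summed over all $i$, the three left-hand sides are at most $CN$, $CN$ and $CN/t^2$. By Markov's inequality, $n:=|G|\ge N-CN/t$.

Fix $i\in G$. In the identity $\sum_jQ_{ij}R_{ji}=1$, the indices in $J$ contribute at most $1/8$. So there is $j=\pi(i)\notin J$ with $|Q_{ij}|\ge1/(2t)$.

For every $k\ne j$ we have $|R_{ki}|\le2/t$. This follows from (10) if $k\notin J$, and from the definition of $G$ if $k\in J$. Consequently,
$$|1-Q_{ij}R_{ji}|\le\frac2t\sum_{k\ne j}|Q_{ik}|\le\frac14. \tag{11}$$
For large $N$ we have $Q_{ij}^-\le\tau_j\le t^{-4}<1/(2t)$. Thus $Q_{ij}>0$, and (11) gives $R_{ji}>0$.

The map $\pi$ is injective. Otherwise some sum $\sum_iR_{ji}Q_{ij}=1$ with $j\notin J$ would contain two terms of size at least $3/4$. By (9), its negative terms total at most $t^{-2}<1/2$ in absolute value, a contradiction.

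The cone $\mathcal C$ is invariant under permutations. We may therefore relabel the second set of endmembers so that $\pi(i)=i$ on $G$.

*Step 4: a weighted trace inequality.*

Apply Lemma 3 on $G$ with $\rho_i=b_i/b'_i$, and put $v'=\rho\circ v$. The two factorizations then share the weights
$$c_i=b_iv_i=b'_iv'_i\in[1,\kappa^3],\qquad i\in G.$$

Fix any $j$. Let $s$ equal $v$ on $G\setminus\{j\}$ and zero elsewhere. Then
$$\mathbf 1^Ts-\frac{\|s\|}\gamma\ge\Big(\sqrt{\frac n{1+\mu^2}}-\sqrt{\frac N\lambda}\Big)\|v\|-\kappa^2.$$
We have $n/N\to1$, $\lambda>1+\mu^2$ and $\|v\|\ge\sqrt n$. So for large $N$ the right-hand side is at least $\eta N$, where $\eta>0$ depends only on $\kappa$ and $\lambda$. After decreasing $\eta$, the same holds for $v'$, whose entries lie in $[1/\kappa,\kappa^3]$.

Hence (5) gives
$$D_j:=\sum_{i\in G\setminus\{j\}}c_iQ_{ij}\ge\eta\sqrt N\|q_j^-\|,\qquad D'_j:=\sum_{i\in G\setminus\{j\}}c_iR_{ij}\ge\eta\sqrt N\|r_j^-\|. \tag{12}$$
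In particular,
$$\sum_{i\in G\setminus\{j\}}c_i|Q_{ij}|\le D_j+2\kappa^3\sqrt N\|q_j^-\|\le CD_j. \tag{13}$$

Let $D=\sum_jD_j$ and $D'=\sum_jD'_j$, where $j$ runs over all $N$ indices. The rows of $Q$ and $R$ sum to one, so
$$D+D'=\sum_{i\in G}c_i(2-Q_{ii}-R_{ii}).$$
For $i\in G$ both diagonal entries are positive, and therefore
$$2-Q_{ii}-R_{ii}\le2\big(1-\sqrt{Q_{ii}R_{ii}}\big)\le2\,|1-Q_{ii}R_{ii}|.$$
Combining this with (11) and (13), we obtain
$$D+D'\le\frac4t\sum_{i\in G}\sum_{j\ne i}c_i|Q_{ij}|\le\frac CtD.$$

Both $D$ and $D'$ are non-negative, so for large $N$ both vanish. By (12), $Q$ and $Q^{-1}$ are non-negative. A non-negative matrix with a non-negative inverse is a scaled permutation, and $Q\mathbf 1=\mathbf 1$ makes it a permutation.

Together with (b), this proves the limit in (c) for each $\kappa<\infty$. Part (a) gives it for $\kappa=\infty$.

The functions $N\gamma^\star(N,\kappa)^2$ are non-decreasing in $\mu\in[0,1]$, and their pointwise limit is continuous. The convergence is therefore uniform, and Theorem 2 is proved. ∎

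## 5 An SSMF Algorithm for Unknown Illumination

We now turn Theorem 3 into an algorithm. Write $X=AH$, and assume that $H$ is $k$-spanning with $k\le m$. We work in the column space of $X$, where $y_1,\dots,y_N$ denotes the basis dual to $a_1,\dots,a_N$.

For a subspace $U$, define
$$\mathcal F(U)=\{y\in U^\perp:y^Tx_\ell\ge0\text{ for all }\ell\}.$$

**Fact 1.** *If $U=\mathrm{span}\{a_i:i\in I\}$ with $|I|\ge k$, then $\mathcal F(U)$ is the cone generated by $\{y_j:j\notin I\}$.*

*Proof.* Each such $y_j$ lies in $\mathcal F(U)$. Conversely, let $y=\sum_{j\notin I}c_jy_j\in\mathcal F(U)$. For each $j\notin I$, some column of $H$ is supported in $I\cup\{j\}$ and has a positive $j$th entry. Evaluating $y$ at that pixel gives $c_j\ge0$. ∎

In other words, *projecting the data along $U$ creates pure pixels*. Two such subspaces with disjoint index sets reveal all the $y_j$. We give two lists of pairs $(U,U')$, each of which contains a suitable pair.

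**The facet list.** Enumerate the facets $\{x:y^Tx=1\}$ of $\mathrm{conv}\{\pm\bar x_1,\dots,\pm\bar x_L\}$. For each facet take
$$U=\mathrm{span}\{\bar x_\ell:y^T\bar x_\ell=1\},\qquad U'=\mathrm{span}\{\bar x_\ell:y^T\bar x_\ell=-1\}.$$

To see that a suitable pair occurs, fix $I$ with $|I|=m$. Define $y$ by $y^T\bar a_i=1$ for $i\in I$ and $y^T\bar a_i=-1$ otherwise. Then $|y^T\bar x_\ell|\le1$, and the values $1$ and $-1$ occur exactly at the pixels supported in $I$ and in $I^c$. These pixels span $\mathrm{span}\{a_i:i\in I\}$ and $\mathrm{span}\{a_i:i\notin I\}$, respectively. Together they span the whole space, so $y$ defines a facet.

**The subset list.** Take all pairs of subspaces that are each spanned by $k$ pixels. A suitable pair occurs because $H$ is $k$-spanning and $2k\le N$.

**Algorithm 1.** Recovery of $\bar A$ under unknown illumination.

1. **Given** $X$ and $k\le m$, form either list.
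2. For each pair $(U,U')$, perform Steps 3–5, and discard the pair as soon as a test fails.
3. Test whether the projections of the data along $U$ and along $U'$ each generate a simplicial cone. If so, compute the extreme rays of the dual cones $\mathcal F(U)$ and $\mathcal F(U')$.
4. Test whether there are exactly $N$ distinct rays in total, with linearly independent generators. If so, let $\hat A$ be the dual basis and solve $X=\hat A\hat H$.
5. Test whether $\hat A$ has positive column sums and $\hat H$ is $k$-spanning. If so, **output** $\hat A$ with normalized columns and stop.

**Corollary 1.** *Assume (A1) and (A2), and let $S$ be $k$-spanning with $k\le m$. This holds in particular under (A3) with $\gamma\ge1/\sqrt k$. Then Algorithm 1 outputs $\bar A$ up to column order. With the subset list and rational data, its running time is $(L^2N)^k$ times a polynomial in the input length.*

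*Proof.* By Fact 1, a suitable pair passes every test. Any pair that passes has $\hat H\ge0$ by construction, so its output is correct by Theorem 3.

The subset list has at most $L^{2k}$ pairs. Step 3 requires only linear programming and linear algebra, and Step 5 requires $\binom Nk$ rank computations. ∎

We add two remarks.

1. For fixed $N$, the facet list has $O(L^{\lfloor N/2\rfloor})$ entries by the upper bound theorem [14]. As in [5], a single facet enumeration suffices. Here it takes place in one more dimension, and pure-pixel search replaces the ellipsoid computation.
2. Suppose that $N\ge6$ and that every pair of materials is the support of some pixel, in any proportions. For any three materials, the three corresponding pixels are linearly independent, since the two non-zero terms of their determinant have the same sign. So $S$ is $3$-spanning, and recovery takes polynomial time whatever the remaining pixels are.

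## 6 Numerical Illustration and Discussion

We report no simulations. The table evaluates the proved bounds for $N=9$. Its first row comes from Theorem 2(b) and its second from (14) in Appendix A, with values rounded down.

| Contrast $\kappa$ | 1 | 3 | 10 | 30 | $\infty$ |
|---|---|---|---|---|---|
| Every method can fail for $\gamma$ below | 0.353 | 0.395 | 0.456 | 0.484 | 0.5 |
| MVES and MVIE can fail for $\gamma$ below | 0.353 | 0.408 | 0.608 | 0.813 | 1 |

Algorithm 1 succeeds in every column once $\gamma\ge0.5$. The entries $0.608$ and $0.813$ come from scenes with a single dark material. So the gap between volume-based recovery and identifiability already appears for small $N$ and moderate contrast.

Our identifiability proofs use the non-negativity of $A$ only through the positivity of its column sums. Some assumption of this kind is necessary. For any $\gamma<1$ and large $t$, the cone $\{s\ge0:s_1\le t(s_2+\dots+s_N)\}$ contains $\Delta_\gamma$. The substitution $s_1\mapsto t(s_2+\dots+s_N)-s_1$ maps this cone onto itself. It yields a second factorization of the same purity, with endmembers $-a_1$ and $a_i+ta_1$ for $i\ge2$.

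## 7 Conclusion

Under unknown illumination, the purity threshold for SSMF rises from $1/\sqrt{N-1}$ to exactly $1/\sqrt{\lfloor N/2\rfloor}$. A bound on the contrast interpolates between the two according to $N\gamma^2\to1+\mu^2$. MVES and MVIE after normalization do not attain these thresholds, while facet enumeration with pure-pixel search attains the unrestricted one. Three questions remain open.

- For $1<\kappa<\infty$ we have found the threshold only asymptotically, and the proof needs very large $N$. Is $\gamma^\star(N,\kappa)^2=(1+\mu^2)/(N-1)$ for every odd $N$?
- Algorithm 1 takes time exponential in $N$ at the threshold, and it does not cover $\gamma^\star(N,\kappa)<\gamma<1/\sqrt m$. Is efficient recovery possible near the threshold?
- The constant in Proposition 2 is not explicit, and Algorithm 1 uses exact rank tests. Is there a practical algorithm with an explicit noise bound?

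## Appendix A: Proof of Proposition 1

*Upper bound.* Define $\phi$ by $\cos\phi=1/(\gamma\sqrt N)$. Then $\mathcal C$ consists of the non-negative vectors within angle $\phi$ of $\mathbf 1$.

If $D$ is diagonal with entries in $[1,\kappa]$, then $(D-I)(\kappa I-D)$ is positive semidefinite. Hence
$$(\kappa+1)\,z^TDz\ge\|Dz\|^2+\kappa\|z\|^2\ge2\sqrt\kappa\,\|z\|\,\|Dz\|.$$
This is a form of the Kantorovich inequality [13]. It says that $D$ turns any vector through an angle of at most $\arcsin\mu$.

Apply it with $D$ proportional to $\mathrm{Diag}(b)^{-1}$. By (A3), $\mathrm{conv}\{z_\ell\}$ contains every $z\in\Delta$ within angle $\phi-\arcsin\mu$ of $\mathbf 1$. Purity $1/\sqrt{N-1}$ corresponds to the angle $\arcsin N^{-1/2}$. So Theorem 1 applies whenever
$$\phi>\arcsin\mu+\arcsin N^{-1/2}.$$
It follows that $\limsup N\gamma_{\rm vol}^2\le1/(1-\mu^2)$.

*Lower bound.* If either method returns $\bar A$, then the normalized data hull contains the centroid of every facet of $\mathrm{conv}\{\bar a_i\}$. For MVIE this follows by solving its output formula for the contact points. For MVES it is Klee's theorem [15]: every facet centroid of a minimum volume simplex containing a convex body lies in that body.

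Let $1\le h\le N-2$. Take $b_i=1$ for $i\le h$ and $b_i=\kappa$ otherwise. Under (2), the centroid of the facet $z_N=0$ corresponds to the point $s^\star\in\Delta$ proportional to $(\kappa,\dots,\kappa,1,\dots,1,0)$, with $h$ entries equal to $\kappa$.

Suppose that $\gamma<\|s^\star\|$, and let the $s_\ell$ be the vertices of $\{s\in\Delta:s^Ts^\star\le\gamma\|s^\star\|\}$. This polytope contains $\Delta_\gamma$ but not $s^\star$, so both methods fail. Thus
$$\gamma_{\rm vol}(N,\kappa)^2\ge\frac{h\kappa^2+N-1-h}{(h\kappa+N-1-h)^2}. \tag{14}$$

If $h/N\to1/(\kappa+1)$, then $N$ times the right-hand side tends to $(\kappa+1)^2/(4\kappa)=1/(1-\mu^2)$. If $h=1$ and $\kappa\to\infty$, the right-hand side tends to $1$. Both methods succeed at $\gamma=1$ by Theorem 1, so $\gamma_{\rm vol}(N,\infty)=1$. ∎

## Appendix B: Proof of Proposition 2

In this appendix, constants depend only on $N$, $\kappa$ and $\gamma$. Put $\varepsilon=\delta/\sigma_{\min}(\bar A')$, $Z=[z_1,\dots,z_L]$ and $Z'=[z'_1,\dots,z'_L]$.

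*Step 1:* By (A3) and $\kappa<\infty$, the convex hulls of the $z_\ell$ and of the $z'_\ell$ each contain an $(N-1)$-dimensional ball of radius $1/C$. So there are column-stochastic $L\times N$ matrices $W,W'$ with $\|(ZW)^{-1}\|\le C$ and $\|(Z'W')^{-1}\|\le C$.

Define $Q^T=Z'W(ZW)^{-1}$. Then $Q\mathbf 1=\mathbf 1$ and $\|Q\|\le C$. Also,
$$\|\bar A'Q^T-\bar A\|=\|(\bar A'Z'-\bar AZ)W(ZW)^{-1}\|\le C\delta.$$
It follows that $\|\bar A'(Q^Tz_\ell-z'_\ell)\|\le C\delta$, and hence $\|Q^Tz_\ell-z'_\ell\|\le C\varepsilon$ for all $\ell$.

It remains to show that $Q$ is within $C\varepsilon$ of a permutation matrix.

*Step 2:* Suppose not. Then there is a sequence of instances in which the distance from the $n$th matrix $Q$ to the permutation matrices exceeds $n\varepsilon$. Since $Q$ is bounded, $\varepsilon\to0$.

The relation $Q^TZW'=Z'W'+O(\varepsilon)$ shows that $Q$ is eventually invertible, with bounded inverse. Scale $b$ and $b'$ into $[1,\kappa]^N$. Then
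$$Q^T(b\circ s)\ge-C\varepsilon\mathbf 1,\qquad Q^{-T}(b'\circ s)\ge-C\varepsilon\mathbf 1\qquad\text{for all }s\in\Delta_\gamma. \tag{15}$$
Along a subsequence, $(Q,b,b')$ converges to an admissible triple. By Proposition 3, the limit of $Q$ is a permutation, which we may take to be $I$.

*Step 3:* Along a further subsequence, $(Q-I)/\|Q-I\|$ tends to some $E\ne0$ with $E\mathbf 1=0$. Then $(Q^{-1}-I)/\|Q-I\|\to-E$.

Some column of $E$, say the last, has a non-zero off-diagonal part $w$. Divide the last coordinates in (15) by $\|Q-I\|$ and pass to the limit. With $b,b'$ now denoting the limits, we get
$$(b\circ w)^Ts\ge0\ge(b'\circ w)^Ts\qquad\text{for all }s\in\Delta_\gamma\text{ with }s_N=0. \tag{16}$$

*Step 4:* Choose $\gamma_1$ with $\gamma^\star(N,\kappa)<\gamma_1<\gamma$. Suppose that the first inequality in (16) is an equality at some $s\in\Delta_{\gamma_1}$ with $s_N=0$. Then $s$ is a local, hence global, minimizer of that linear function on the facet $s_N=0$ of $\Delta$. This forces $w\ge0$.

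By Theorem 2(b), the centroid of this facet lies in $\Delta_\gamma$. Since $w\ge0$ and $w\ne0$, the centroid violates the second inequality in (16), a contradiction. Equality in the second inequality is excluded in the same way.

So (4) holds at level $\gamma_1$, and Lemma 1 contradicts $\gamma_1>\gamma^\star(N,\kappa)$. ∎

## References

[1] J. M. P. Nascimento and J. M. Bioucas-Dias, "Vertex component analysis: A fast algorithm to unmix hyperspectral data," *IEEE Trans. Geosci. Remote Sens.*, vol. 43, 2005.

[2] L. Drumetz, J. Chanussot, C. Jutten, W.-K. Ma, and A. Iwasaki, "Spectral variability aware blind hyperspectral image unmixing based on convex geometry," *IEEE Trans. Image Process.*, vol. 29, 2020. arXiv:1904.03888.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, 2015. arXiv:1406.5273.

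[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[5] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, vol. 11, 2018. arXiv:1708.02883.

[6] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, 2018. arXiv:1709.00614.

[7] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," *IEEE Signal Process. Mag.*, vol. 36, 2019. arXiv:1803.01257.

[8] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

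[9] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," in *Proc. STOC*, 2012.

[10] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," in *Proc. ICML*, 2015.

[11] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Math. Data Sci.*, vol. 3, 2021. arXiv:2007.11446.

[12] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[14] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.

[15] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, 1986.
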